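# On the Longest Delay of Rank Collapse by Causal Attention Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Local attention masks are thought to slow rank collapse at the price of longer paths between tokens. This view rests on an upper bound of Wu, Ajorlou, Wang, Jegelka and Jadbabaie, whose time scale is exponential in the radius of the mask. We determine the actual trade-off for causal masks. With $N$ tokens, bounded scores and orthogonal values, every causal mask of radius $r$ collapses within $O(N^{1-2^{-r}})$ layers. An explicit mask of that radius keeps tokens apart for $\Omega(N^{1-2^{-r}})$ layers, for all such weights. The constants are independent of $r$ and of the width, and the bounds hold with or without LayerNorm. We also find the optimal depth under an edge budget, under a degree budget, and when every token must reach all its predecessors in $D$ hops. The trade-off disappears at radius $\log_2\log_2N+O(1)$, and no earlier. In particular, a mask with $O(N\log\log N)$ edges can connect all causal pairs in $O(\log\log N)$ hops and still delay collapse for $\Omega(N)$ layers, the largest possible order.

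## 1 Introduction

Repeated self-attention drives token representations together [2]. Wu et al. [1] proved that this happens under every mask in which some token is reachable from all the others. If the mask has radius $r$ and its attention weights are at least $\epsilon$, their Theorem 1 bounds the spread of the tokens by $C(1-\epsilon^r)^{t/r}$ at depth $t$. Their Corollary 1 gives a similar bound with LayerNorm. They infer a trade-off: masks with short paths pass information in few layers, but are more prone to collapse. They also ask which mask resists collapse best.

An upper bound cannot establish such a trade-off. It leaves open whether any mask is as slow as the bound allows, and whether a mask with short paths can be slow too. We therefore study two extremal questions for the causal masks used in language models.

> *For how many layers can a causal mask of a given radius keep its tokens apart?*

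> *What is lost if the mask must also be sparse, or must connect every token to its entire past?*

**Our results are the following.**

- The optimal depth at radius $r$ has order $N^{1-2^{-r}}$ (Theorem 1). Each additional hop takes the square root of the remaining gap to the ceiling $N$.
- Below average degree $N^{2^{-r}}$, the optimal depth scales with the cube root of the number of edges (Theorem 2).
- With maximum degree $k$ and fixed $r$, the time scale $k^r$ in [1] is attained exactly when $k^{r+1}=O(N)$. We give the correct order in all other regimes (Theorem 3).
- Connecting all causal pairs costs exactly one hop in the exponent (Theorem 4). A single mask can be sparse, have short paths, and be maximally slow (Theorem 5).

## 2 Related work

**Rank collapse under masks.** Dong et al. [2] proved collapse for unmasked attention. The closest work is [1], from which we take the model, the measure of collapse and the radius parameter. Later papers study the product of the attention matrices, known as the rollout [3]. Wu, Wang, Jegelka and Jadbabaie [4] bound its convergence under causal, sliding-window and prefix masks. Herasimchyk et al. [5] include residual connections, and Rola [6] studies equality in the Dobrushin bound. Karagodin et al. [7] prove clustering under the full causal mask in continuous time. These works analyze a given mask. We know of no earlier matching bounds for the best mask of a given radius or diameter.

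**Design of masks.** Yun et al. [8] relate the connectivity of a mask to universal approximation, and Li and Guo [9] organize masks by reachability. Vitvitskyi et al. [10] evaluate feedforward graphs by mixing time and fidelity. They seek fast mixing, whereas we seek the slowest mixing compatible with short paths. Our optimal mask of radius one is the window-plus-sink pattern of Xiao et al. [11].

**Shortcuts and drift.** Causal masks of small diameter are transitive-closure spanners of a path [12], and our hierarchy of hubs resembles a skip list [13]. The new requirement is that a random walk must rarely use the shortcuts. We verify it by the classical drift method [14].

## 3 Problem Setup

**Notation.** Let $[n]=\{1,\dots,n\}$. Throughout, there are $N\ge4$ tokens of dimension $d\ge2$. A mask $\mathcal G$ assigns to token $i$ the set $\mathcal N_i$ of tokens it attends to. Its degree is $k_i=|\mathcal N_i|$, and the mask has $\sum_i k_i$ edges. A hop leads from $i$ to a member of $\mathcal N_i$, and $\operatorname{dist}(i,j)$ is the least number of hops from $i$ to $j$.

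**Definition 1 (Causal mask).** A mask is *causal* if $i\in\mathcal N_i\subseteq[i]$ for all $i$.

**Definition 2 (Radius and diameter).** A causal mask has *radius* $\max_i\operatorname{dist}(i,1)$ and *diameter* $\max_{j\le i}\operatorname{dist}(i,j)$.

This is the radius of [1], since only token 1 can be a center node. The diameter is the number of layers after which every token can depend on its entire past.

### 3.1 Self-attention dynamics

The tokens are the rows of $X^{(t)}\in\mathbb R^{N\times d}$. Let
$$A^{(t)}=\operatorname{softmax}_{\mathcal G}\!\Big(X^{(t)}W_Q^{(t)}\big(X^{(t)}W_K^{(t)}\big)^\top/\sqrt{d_{QK}}\Big),$$
where row $i$ of the softmax runs over $\mathcal N_i$. We consider both updates from [1]:
$$X^{(t+1)}=A^{(t)}X^{(t)}W_V^{(t)}\qquad\text{and}\qquad X^{(t+1)}=\operatorname{LN}\big(A^{(t)}X^{(t)}W_V^{(t)}\big).$$
Here $\operatorname{LN}$ scales each row to unit norm. Fix $\beta\ge0$, put $\kappa=e^{2\beta}$, and assume the following.

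- **H1.** For all $t$, $\|W_Q^{(t)}\|_2\|W_K^{(t)}\|_2\le\beta\sqrt{d_{QK}}$ and $W_V^{(t)}$ is orthogonal.
- **H2.** The input rows are unit vectors. When LayerNorm is used, their pairwise inner products are nonnegative.

With LayerNorm, these are the hypotheses of [1, Corollary 1]. Some restriction on the values is needed. Zero values collapse at once, while other choices prevent collapse under LayerNorm [1, Theorem 3].

### 3.2 Collapse depth

As in [1], let $\mu(X)=\|X-\mathbf 1\mathbf 1^\top X/N\|_F$. It is at most $\sqrt N$ when the rows have norm at most one. The *two-segment input* has rows $e_1$ for $i\le N/2$ and $e_2$ for $i>N/2$.

**Definition 3 (Collapse and survival).** A mask *collapses within $T$ layers* if, for both updates and all weights and inputs satisfying H1–H2,
$$\mu(X^{(t)})\le4\sqrt N\,2^{-t/T}\qquad\text{for all }t\ge0.$$
It *survives $T$ layers* if, for both updates and all weights satisfying H1, the two-segment input gives
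$$\mu(X^{(t)})\ge\sqrt N/7\qquad\text{for all }t\le T.$$

A mask that collapses within $T$ layers survives at most $5T+1$ layers.

**Definition 4 (Optimal depth).** A class of masks has *optimal depth of order $T$* if every member collapses within $CT$ layers and some member survives $cT$ layers.

Unless stated otherwise, $c,C>0$ depend only on $\beta$. The surviving mask may depend on $\beta$, but not on the weights.

## 4 Main Results: The Slowest Causal Masks

### 4.1 Masks of a given radius

**Theorem 1.** *For every $r\ge1$, causal masks of radius at most $r$ have optimal depth of order*
$$N^{1-2^{-r}}.$$
*In particular, each of them collapses within $44\kappa^2N^{1-2^{-r}}$ layers.*

Appendix B contains the proof. We first explain the exponent informally.

#### 4.1.1 Illustrative example

A row of the rollout is the law of a walk that repeatedly moves to an attended token. Collapse occurs when the walk is absorbed at token 1.

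Suppose each token attends to token 1 and to its $w$ predecessors. The walk then moves about $w$ positions per layer, and it jumps about $N$ positions with probability about $1/w$. Its speed is about $w+N/w$, which is smallest at $w=\sqrt N$.

At radius two, the edge to token 1 can be confined to a few *hubs* with window $\sqrt N$. A visit to a hub costs about $\sqrt N$ positions. Other tokens attend to one hub and to a window of width $w$. The speed is now $w+\sqrt N/w$, which is smallest at $w=N^{1/4}$. Every further level takes another square root.

#### 4.1.2 Generalization of the example

**Definition 5 (Ladder mask).** Take $L\ge0$, integer spacings $\sigma_1\mid\sigma_2\mid\cdots\mid\sigma_L$, and integer windows $w_0,\dots,w_L$.

1. List *ordinary* tokens one after another. They have level $0$.
2. After the $p$-th ordinary token, insert hubs of levels $l,l-1,\dots,1$, in this order. Here $l$ is the largest index with $\sigma_l\mid p$, and nothing is inserted if there is no such index.
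3. Keep the first $N$ tokens. The *parent* $\pi(i)$ is the last token before $i$ of higher level, or token 1 if there is none.
4. A token of level $l$ attends to itself, to its parent, and to the last $w_l$ ordinary tokens before it (all of them, if there are fewer).

Following parents shows that the radius is at most $L+1$. Theorem 1 is attained by a ladder whose windows grow roughly as $N^{2^{l-r}}$.

### 4.2 Masks with a limited budget

The number of edges is the number of attention scores computed per layer.

**Theorem 2.** *Let $r\ge1$ and $\bar k\ge480\lceil\kappa\rceil$. Causal masks with radius at most $r$ and at most $\bar kN$ edges have optimal depth of order*
$$\min\Big\{N^{1-2^{-r}},\ \ \bar k^{1/3}N^{1-\frac43 2^{-r}}\Big\}.$$

The proof is in Appendix B. With $O(N)$ edges, radii $1,2,3$ give depths $N^{1/3},N^{2/3},N^{5/6}$. Without a budget they give $N^{1/2},N^{3/4},N^{7/8}$. The optimal mask spends most of its budget on a thin subsequence of tokens, which carries the walk.

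The bound of [1] depends on the maximum degree $k$, because $\epsilon$ has order $1/k$. For fixed $r$ it gives a depth of order $k^r$.

**Theorem 3.** *Let $r\ge1$ and $k\ge3$ be integers. Causal masks with radius at most $r$ and all degrees at most $k$ have optimal depth of order*
$$\min_{0\le j\le r}\ N^{1-2^{-j}}\,k^{(r-j)2^{-j}},$$
*with constants depending on $r$ and $\beta$.*

The proof is in Appendix C.

**Long vs. short contexts.** The term $j=0$ is $k^r$, and it is the minimum when $N\ge k^{r+1}$. In that range the time scale of [1] cannot be improved. For shorter contexts, the term $j=1$ already improves it by the factor $(k^{r+1}/N)^{1/2}$.

### 4.3 Masks that connect all causal pairs

A small radius only guarantees short paths to token 1. The trade-off proposed in [1] concerns paths between all tokens.

**Theorem 4.** *For every $D\ge2$, causal masks of diameter at most $D$ have optimal depth of order $N^{1-2^{1-D}}$.*

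**Theorem 5.** *Some causal mask has at most $CN\log_2\log_2N$ edges, has diameter at most $C\log_2\log_2N$, and survives $cN$ layers.*

These are proved in Appendices D and E.

**Corollary 1.** *No causal mask of finite radius survives more than $CN$ layers. A causal mask that survives $aN$ layers has radius at least $\log_2\log_2N-C(a,\beta)$. Some causal mask with radius at most $\lceil\log_2\log_2N\rceil$ and at most $CN$ edges survives $cN$ layers.*

*Proof.* By Theorem 1, surviving $aN$ layers at radius $r$ forces $aN\le221\kappa^2N^{1-2^{-r}}$. This gives the first two claims. The last is Theorem 2 with $N^{2^{-r}}\le2$. ∎

### 4.4 Discussion

**Causal vs. bidirectional masks.** Causality is essential. Let each half of the sequence attend fully to itself, and let all tokens attend to token 1. This mask has radius one. A walk leaves the second half with probability at most $2\kappa/N$ per layer, so the mask survives $cN$ layers. In a causal mask, a large degree forces the walk to move.

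**Scope of the model.** The proofs use the scores only through their bound $\beta$. They therefore allow rotary encodings and bounded positional biases. For identity values, a skip connection that replaces $A$ by $(1-\eta)I+\eta A$, with $0<\eta\le1$, multiplies all drifts by $\eta$ and all depths by $1/\eta$.

Without LayerNorm, the upper bounds also hold under the weaker assumption of [1] that all products $W_V^{(0)}\cdots W_V^{(t)}$ have norm at most some $M\ge1$. One replaces $\beta$ by $M^2\beta$ and multiplies the bound on $\mu$ by $M$. We do not treat MLP blocks.

## 5 Conclusion

For causal masks, the trade-off between short paths and slow collapse is real, but it ends after about $\log_2\log_2N$ hops. We have determined its order in terms of radius, diameter, edges and degree. The constants in our constructions are large and have not been optimized, and we make no claim about trained models. The optimal depth under a joint constraint on diameter and edges remains open.

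## References

[1] X. Wu, A. Ajorlou, Y. Wang, S. Jegelka, A. Jadbabaie. On the role of attention masks and LayerNorm in transformers. NeurIPS 2024. arXiv:2405.18781.

[2] Y. Dong, J.-B. Cordonnier, A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. ICML 2021.

[3] S. Abnar, W. Zuidema. Quantifying attention flow in transformers. ACL 2020.

[4] X. Wu, Y. Wang, S. Jegelka, A. Jadbabaie. On the emergence of position bias in transformers. ICML 2025.

[5] H. Herasimchyk, R. Labryga, T. Prusina, S. Laue. A structural theory of position bias in transformers. arXiv:2602.16837.

[6] P. Rola. An equality condition for the Dobrushin bound on attention rollout and how often it holds in trained transformers. arXiv:2610.05558.

[7] N. Karagodin, Y. Polyanskiy, P. Rigollet. Clustering in causal attention masking. NeurIPS 2024.

[8] C. Yun et al. $O(n)$ connections are expressive enough: universal approximability of sparse transformers. NeurIPS 2020.

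[9] C. Li, H. Guo. Hasse diagrams for attention: a partial order framework for designing transformer masks. arXiv:2606.09951.

[10] A. Vitvitskyi, J. G. M. Araújo, M. Lackenby, P. Veličković. What makes a good feedforward computational graph? ICML 2025.

[11] G. Xiao et al. Efficient streaming language models with attention sinks. ICLR 2024.

[12] A. Bhattacharyya, E. Grigorescu, K. Jung, S. Raskhodnikova, D. Woodruff. Transitive-closure spanners. SIAM J. Comput., 2012.

[13] W. Pugh. Skip lists: a probabilistic alternative to balanced trees. Commun. ACM, 1990.

[14] J. He, X. Yao. Drift analysis and average time complexity of evolutionary algorithms. Artificial Intelligence, 2001.

## A Auxiliary results

### A.1 From attention to walks

All tokens have norm at most one, so all scores lie in $[-\beta,\beta]$. Every $A^{(t)}$ therefore belongs to the set $\mathcal A$ of row-stochastic matrices supported on the mask with
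$$\frac1{\kappa k_i}\le A_{ij}\le\frac\kappa{k_i}\qquad(j\in\mathcal N_i).$$

Let $y_i^{(t)}$ be row $i$ of $X^{(t)}(W_V^{(0)}\cdots W_V^{(t-1)})^\top$. This orthogonal change of coordinates preserves $\mu$, and
$$y_i^{(t+1)}=\lambda_i^{(t)}\sum_jA^{(t)}_{ij}y_j^{(t)}.$$
Here $\lambda_i^{(t)}=1$ without LayerNorm and $\lambda_i^{(t)}\ge1$ with it. In the latter case the pairwise inner products stay nonnegative. The sum then has norm at least $A_{ii}^{(t)}>0$, so LayerNorm is well defined.

Fix a trajectory and a depth $t$. Let $Z_0=i,Z_1,\dots,Z_t$ be the Markov chain whose $s$-th step uses $A^{(t-s)}$. It is nonincreasing, and token 1 is absorbing. Without LayerNorm, $y_i^{(t)}=\mathbb E\,y^{(0)}_{Z_t}$. For both updates, induction gives
$$\langle y_i^{(t)},u\rangle\ge\mathbb E\langle y^{(0)}_{Z_t},u\rangle\qquad\text{whenever }\langle y_j^{(0)},u\rangle\ge0\text{ for all }j.\tag{1}$$

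### A.2 A criterion for collapse

The *drift* of a function $V$ at $i$ is $V(i)-\sum_jA_{ij}V(j)$.

**Lemma 1.** *Suppose $\max V-\min V\le M$, and the drift is at least $v>0$ for all $i\ne1$ and $A\in\mathcal A$. Then the mask collapses within $T=\lceil4M/v\rceil$ layers.*

*Proof.* Summing expected decrements gives $vT\,\mathbb P(Z_T\ne1)\le M$, for any starting token and any $T$ matrices in $\mathcal A$. By the Markov property, $\mathbb P(Z_t\ne1)\le\delta:=4^{-\lfloor t/T\rfloor}$.

The first token $u=y_1^{(0)}$ never moves. Without LayerNorm, $\|y_i^{(t)}-u\|\le2\delta$. With LayerNorm, (1) gives $\|y_i^{(t)}-u\|^2\le2\delta$. In both cases $\mu(X^{(t)})\le2\sqrt{N\delta}\le4\sqrt N\,2^{-t/T}$. ∎

In a mask of finite radius, every $i\ne1$ has $k_i\ge2$. The numbers $i-j$, for $j\in\mathcal N_i$, are distinct nonnegative integers, so their sum is at least $k_i(k_i-1)/2\ge k_i^2/4$. Hence, for any $f\ge0$,
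$$\sum_jA_{ij}\big(i-j+f(j)\big)\ge\frac{k_i}{4\kappa}+\frac1{\kappa k_i}\sum_{j\in\mathcal N_i}f(j).\tag{2}$$
Put $c_0=1/(16\kappa^2)$.

**Lemma 2.** *Let $\psi\ge0$ and $i\ne1$. Suppose that $\psi(i)\le k_i$ or $\psi(i)^2\le\sum_{j\in\mathcal N_i}\psi(j)$. Then $j\mapsto j-c_0\psi(j)$ has drift at least $3c_0\psi(i)$ at $i$.*

*Proof.* Use (2) with $f=c_0\psi$. In the first case, its first term is at least $4c_0\psi(i)$. In the second, the arithmetic–geometric mean inequality bounds its right side below by $\sqrt{c_0}\,\psi(i)/\kappa=4c_0\psi(i)$. Subtract $c_0\psi(i)$. ∎

### A.3 A criterion for survival

Suppose the tokens are divided into ordinary tokens and hubs. Let $p(i)$ count the ordinary tokens in $[i]$. For a function $g\ge0$, put
$$S(i)=\sum_jA_{ij}\big(p(i)-p(j)+g(j)\big).$$
We call $p(i)-p(j)$ the *displacement* of the hop from $i$ to $j$, and $p(i)-p(j)+g(j)$ its *cost*.

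**Lemma 3.** *Suppose there are at most $N/100$ hubs, $g\le N/20$ on ordinary tokens, and $v>0$. If $S(i)\le g(i)+v$ for all $i>N/2$ and $A\in\mathcal A$, then the mask survives $N/(20v)$ layers.*

*Proof.* Let $t\le N/(20v)$. Start at an ordinary token $i>3N/4$, and stop the walk when it enters the first half. Summing the hypothesis shows that its expected total displacement is at most $g(i)+vt\le N/10$. Entering the first half requires displacement at least $N/4-N/100\ge N/5$. Thus $\mathbb P(Z_t\le N/2)\le1/2$.

For the two-segment input, (1) now gives $\langle y_i^{(t)},e_2\rangle\ge1/2$ for at least $N/5$ tokens. The first half remains at $e_1$. We can therefore form at least $N/5$ disjoint pairs whose second coordinates differ by at least $1/2$. Each pair contributes at least $1/8$ to $\mu^2$, so $\mu^2\ge N/40$. ∎

The two-segment input itself has $\mu\ge\sqrt N/7$, so survival for less than one layer is automatic. When applying Lemma 3 we may therefore assume $v\le N/20$. In every application this makes $N$ large, and windows of size at most $N/4$ are then full at every $i>N/2$.

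### A.4 Properties of ladders

We use three properties of Definition 5.

- **(L1)** A hub of level $l$ follows the $p$-th ordinary token exactly when $\sigma_l\mid p$, up to the truncation at $N$. There are at most $N/\sigma_l$ such hubs.
- **(L2)** The parent of a level-$l$ token is token 1 or has level exactly $l+1$. Indeed, the token after the parent has level at most $l$, and the level drops by one after each hub.
- **(L3)** If $i$ has level $l<L$, then $p(i)-p(\pi(i))\le\sigma_{l+1}$. To see this, apply (L1) to the largest multiple of $\sigma_{l+1}$ below $p(i)$. If that multiple is zero, then $p(i)\le\sigma_{l+1}$.

From now on, $\Lambda=120\lceil\kappa\rceil$ and $\rho(i)=\operatorname{dist}(i,1)$.

## B Proof of Theorems 1 and 2

### B.1 Upper bound in Theorem 1

Let $\psi(i)=N^{2^{-\rho(i)}}$. Each $i\ne1$ has a neighbor $j$ with $\rho(j)=\rho(i)-1$, and then $\psi(j)=\psi(i)^2$. By Lemma 2, $V(i)=i-c_0\psi(i)$ has drift at least $3c_0N^{2^{-r}}$. Its range has length at most $2N$. Lemma 1 gives collapse within
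$$\big\lceil\tfrac{128}3\kappa^2N^{1-2^{-r}}\big\rceil\le44\kappa^2N^{1-2^{-r}}$$
layers.

### B.2 Upper bound in Theorem 2

Put
$$B=c_0N^{2^{1-r}},\qquad K=(B\bar k)^{1/3},\qquad u=B/K=K^2/\bar k.$$
It suffices to prove collapse within $CN/u$ layers, since $N/u=c_0^{-2/3}\bar k^{1/3}N^{1-\frac432^{-r}}$. If $K<4$, then $u<16$ and B.1 suffices. Assume $K\ge4$.

Call $i$ *heavy* if $k_i\ge K$, and *light* otherwise. Let $H(i)$ count the heavy tokens in $[i]$, so that $H\le\bar kN/K$. Define
$$V(i)=i+\frac K{\bar k}H(i)-f(i),\qquad f(i)=\begin{cases}c_0N^{2^{-\rho(i)}}&\text{if }\rho(i)<r,\\ u/(2\kappa)&\text{if }\rho(i)=r\text{ and }i\text{ is light},\\0&\text{if }\rho(i)=r\text{ and }i\text{ is heavy}.\end{cases}$$
The range of $V$ has length at most $3N$. The terms $i$ and $H(i)$ have nonnegative drift. Also $f\ge B\ge u$ where $\rho<r$, so $f\ge u/(2\kappa)$ at every light token. There are three cases.

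1. **$1\le\rho(i)<r$.** Lemma 2 with $\psi=f/c_0$ gives drift at least $3f(i)\ge u$.

2. **$\rho(i)=r$ and $i$ is light.** Some neighbor has $f\ge B$, and it is chosen with probability at least $1/(\kappa K)$. The drift is at least $u/\kappa-u/(2\kappa)$.

3. **$\rho(i)=r$ and $i$ is heavy.** Let $m$ be the number of heavy tokens in $\mathcal N_i$. If $m\le k_i/2$, a light neighbor is chosen with probability at least $1/(2\kappa)$, so the drift is at least $u/(4\kappa^2)$. Otherwise, the heavy neighbors have distinct values of $H$, and the drift is at least
$$\frac K{\bar k}\cdot\frac{m(m-1)}{2\kappa k_i}\ge\frac K{\bar k}\cdot\frac{K/2-1}{4\kappa}\ge\frac u{16\kappa}.$$

The drift is thus at least $c_0u$ at every $i\ne1$, and Lemma 1 applies.

### B.3 Construction for both theorems

Put $\omega=\lceil N^{2^{-r}}\rceil$ and
$$s_l=\Lambda^{l+2}\omega^{2^l},\qquad\text{so that}\qquad s_l^2=\Lambda^{l+1}s_{l+1}.\tag{3}$$
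Let $h$ be the least $l\ge1$ with $s_l\ge N/8$. Then $h\le r$. Take the ladder with $L=h-1$, spacings $\sigma_l=s_l$, and hub windows $w_l=2^{-l}s_l$. By (L1), it has at most $N/100$ hubs.

We modify the windows of the ordinary tokens. Given $m\in[1,\omega]$, set
$$q=\lceil(\omega/m)^{2/3}\rceil,\qquad w=\Lambda\lceil\omega^{2/3}m^{1/3}\rceil.$$
An ordinary token $i$ is a *carrier* if $q\mid p(i)$. The window of a carrier consists of the last $w$ carriers before it. The window of any other ordinary token consists of the last $\Lambda$ carriers before it.

The radius is at most $h$. Since $w/q\le2\Lambda m$, the number of edges is at most
$$(\Lambda+2)N+\frac{Nw}q+\sum_{l=1}^L\frac N{s_l}(w_l+2)\le4\Lambda mN.$$

Let $b=\min\{8s_1,N\}$. Set $g=0$ on carriers and on token 1, $g=b/20$ on the other ordinary tokens, and $g=4s_l$ on hubs of level $l$.

The hop from a level-$l$ token to its parent costs at most $\min\{8s_{l+1},N\}$. For $l<L$, (L2) and (L3) bound the cost by $5s_{l+1}<N$. For $l=L$, it is at most $N\le8s_h$.

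Put $v=qw+\kappa b/w$. We may assume $v\le N/20$, so the carrier windows are also full at every $i>N/2$. For such $i$:

- At a carrier, $S(i)\le qw+\kappa b/w=v$.
- At any other ordinary token, $S(i)\le q\Lambda+\frac\kappa\Lambda\big(b+\frac b{20}\big)\le v+g(i)$.
- At a hub of level $l$, (3) gives
$$S(i)\le w_l+\frac b{20}+\frac\kappa{w_l}(8s_{l+1}+4s_l)\le2s_l+\frac{12\kappa2^l}{\Lambda^{l+1}}s_l\le g(i).$$

Finally, $b\le8\Lambda^3\omega^2$ gives $v\le(4\Lambda+8\kappa\Lambda^2)\,\omega^{4/3}m^{-1/3}$. By Lemma 3, the mask survives $cNm^{1/3}\omega^{-4/3}$ layers.

Recall that $\omega\le2N^{2^{-r}}$. The choice $m=\omega$ proves Theorem 1, and $m=\min\{\omega,\bar k/(4\Lambda)\}$ proves Theorem 2. ∎

## C Proof of Theorem 3

Define
$$\chi_r=N,\qquad\chi_l=\max\{\sqrt{\chi_{l+1}},\ \chi_{l+1}/k\}.$$
Then $1\le\chi_0\le\dots\le\chi_r$. The number $\chi_0$ is the largest value obtainable from $N$ by $r$ operations, each a square root or a division by $k$. Since $\sqrt{x/k}\ge\sqrt x/k$, it is best to divide first. Thus $\chi_0=\max_j(N/k^{r-j})^{2^{-j}}$, and the claimed depth is $N/\chi_0$.

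### C.1 Upper bound

Let $f(i)=(4\kappa)^{-\rho(i)}\chi_{r-\rho(i)}$. For $\rho=\rho(i)\ge1$, the right side of (2) is at least
$$4(4\kappa)^{-\rho}\Big(\frac{k_i}4+\frac{\chi_{r-\rho+1}}{k_i}\Big)\ge4f(i).$$
The last step uses the arithmetic–geometric mean inequality and $k_i\le k$. So $i-f(i)$ has drift at least $3(4\kappa)^{-r}\chi_0$ and range of length at most $2N$. Apply Lemma 1.

### C.2 Construction

Let
$$\theta_l=\chi_{l+1}/\chi_l=\min\{\sqrt{\chi_{l+1}},k\}\le\chi_l.$$
Take the ladder with $L=r-1$, all spacings equal to $\sigma=100r$, and windows $w_l=\max\{1,\lceil\theta_l\rceil-2\}$. Its radius is at most $r$, its degrees are at most $k$, and it has at most $N/100$ hubs. Moreover, $\theta_l/3\le w_l\le\theta_l\le\sqrt N$.

Put $\Gamma=2\kappa\big(1+3\kappa(\sigma+1)\big)$. Set $g=\Gamma^{r-l}\chi_l$ on hubs of level $l$, and $g=0$ on ordinary tokens. The hop from level $l$ to the parent costs at most $(\sigma+1)\Gamma^{r-l-1}\chi_{l+1}$. This includes $l=L$, where the cost is at most $N=\chi_r$.

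For $i>N/2$ of level $l$, it follows that
$$S(i)-A_{ii}g(i)\le w_l+\frac\kappa{w_l}(\sigma+1)\Gamma^{r-l-1}\chi_{l+1}\le\frac{\Gamma^{r-l}\chi_l}{2\kappa}.$$
Since $1-A_{ii}\ge1/(2\kappa)$, this gives $S(i)\le g(i)$ at hubs. At ordinary tokens it gives $S(i)\le\Gamma^r\chi_0$. Apply Lemma 3 with $v=\Gamma^r\chi_0$. ∎

## D Proof of Theorem 4

### D.1 Upper bound

Let $\alpha=2^{1-D}\le1/2$. Let $n_m(i)$ count the tokens within $m$ hops of $i$, and define
$$\psi(i)=\max_{1\le m\le D}n_m(i)^{2^{1-m}}.$$
Since $n_D(i)=i$, we have $i^\alpha\le\psi(i)\le i$.

If the maximum is attained at $m=1$, then $\psi(i)=k_i$. If it is attained at $m\ge2$, use $n_m(i)\le\sum_{j\in\mathcal N_i}n_{m-1}(j)$ and the subadditivity of $x\mapsto x^{2^{2-m}}$ to get
$$\psi(i)^2\le\sum_{j\in\mathcal N_i}n_{m-1}(j)^{2^{2-m}}\le\sum_{j\in\mathcal N_i}\psi(j).$$
So Lemma 2 applies at every $i\ne1$.

Let $V_n(i)=i-c_0\psi(i)$ for $i\le n$, and $V_n(i)=n$ for $i>n$. This function takes values in $[0,n]$. Its drift is nonnegative everywhere, and at least $3c_0i^\alpha$ for $2\le i\le n$.

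Let $V=\sum_nn^{-\alpha}V_n$, where $n$ runs over the powers of two with $2\le n<2N$. Each $i\ge2$ lies in one of the intervals $(n/2,n]$, so $V$ has drift at least $3c_02^{-\alpha}\ge c_0$ at $i$. Its range has length at most $\sum_nn^{1-\alpha}\le7N^{1-\alpha}$. Apply Lemma 1.

### D.2 Construction

Use (3) with $\omega=\lceil N^\alpha\rceil$. Let $h$ be the least $l\ge1$ with $s_l\ge N/8$, so that $h\le D-1$. Take the ladder with $L=h$, spacings $\sigma_l=s_{l-1}$, and windows $w_l=s_l$. In addition, let every token $i$ attend to the whole interval $[\pi(i),i]$. Hubs of level $h$ then attend to their entire past. There are at most $2N/\Lambda^2\le N/100$ hubs.

**Diameter.** Given $j<i$, replace $i$ by $\pi(i)$ as long as $\pi(i)>j$. Each replacement raises the level, so there are at most $L$ of them. They end at a token $i_*$ with
$$\pi(i_*)\le j<i_*.\tag{4}$$
This token attends to $j$. Hence the diameter is at most $h+1\le D$.

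**Survival.** Set $g=16s_l$ on hubs of level $l$ and $g=0$ on ordinary tokens, and put $v=2s_0$. Let $i>N/2$ have level $l$.

Every hop from $i$ has displacement at most $s_l$ if $l<h$, and at most $N\le8s_h$ if $l=h$. If $l<h$, the value of $g$ at the parent contributes at most $16\kappa s_{l+1}/s_l\le s_l$ to $S(i)$, by (3). If $l=h$, it contributes nothing.

All other neighbors have level at most $l$. For ordinary $i$, this already gives $S(i)\le2s_0$.

For $1\le l<h$, the hubs among these other neighbors lie in $(\pi(i),i]$. By (L1) and (L3), their number is at most
$$\sum_{m=1}^l\Big(\frac{s_l}{s_{m-1}}+1\Big)\le\frac{4s_l}{\Lambda^2},$$
while $k_i\ge s_l$. For $l=h$, their number is at most $2N/\Lambda^2$, while $k_i>N/2$. In both cases they receive total weight at most $4\kappa/\Lambda^2\le1/4$. Therefore
$$S(i)\le8s_l+s_l+\tfrac14\cdot16s_l\le g(i).$$
By Lemma 3, the mask survives $N/(40\Lambda^2\omega)\ge cN^{1-\alpha}$ layers. ∎

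## E Proof of Theorem 5

Let $a_1=3$, $a_{l+1}=\lfloor4a_l/3\rfloor$, and $s_l=\Lambda^{a_l}$. Then
$$\Lambda s_l\le s_{l+1}\le s_l^{4/3},\qquad a_{l+1}-2\ge\tfrac43(a_l-2).$$
If $N\le8s_1$, the mask $\mathcal N_i=[i]$ suffices after adjusting the constants. Otherwise, let $h\ge2$ be the least $l$ with $s_l\ge N/8$. The second inequality gives $h=O(\log\log N)$.

Take the ladder with $L=h-1$, $\sigma_l=w_l=s_l$ for $l\ge1$, and $w_0=s_1$. It has at most $N/100$ hubs. For a hub $i$ of level $l$, define two further objects:

- $F_i$ consists of $\pi(i)$ and all level-$l$ tokens in $(\pi(i),i]$.
- $\pi'(i)$ is the last token before $i$ of level at least $l$, or token 1 if there is none.

Let $i$ also attend to $F_i$ and to the interval $[\pi'(i),i]$. Note that $\pi'(i)\in F_i$. By (L3) and the choice of $h$, we have $p(i)-p(\pi(i))\le8s_{l+1}$. Hence
$$|F_i|\le8s_{l+1}/s_l+2\le10s_l^{1/3}.$$

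**Edges.** At a fixed level, the intervals $[\pi'(i),i]$ overlap only at endpoints, so they contribute at most $2N$ edges. The windows and the sets $F_i$ contribute at most $11N$ per level. The total is at most $(s_1+2+13h)N$.

**Diameter.** Given $j<i$, reach a token $i_*$ satisfying (4) in at most $L$ hops. If $j=\pi(i_*)$, one more hop suffices. The same holds if $i_*$ is ordinary, by (L3) and $w_0=s_1$.

Otherwise, let $u$ be the first token in $[j,i_*]$ with the same level as $i_*$. Then $u\in F_{i_*}$ and $j\in[\pi'(u),u]$, so two more hops suffice. The diameter is at most $h+1$.

**Survival.** Set $g=4s_l$ on hubs of level $l$ and $g=0$ on ordinary tokens. At an ordinary token $i>N/2$,
$$S(i)\le s_1+\frac\kappa{s_1}\cdot4s_1\le2s_1.$$
At a hub $i>N/2$ of level $l$, each hop into $F_i$ costs at most $12s_{l+1}$. Together these hops contribute at most
$$\frac\kappa{s_l}\cdot10s_l^{1/3}\cdot12s_l^{4/3}=120\kappa s_l^{2/3}\le s_l,$$
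because $s_l^{1/3}\ge\Lambda$. Every other neighbor has displacement at most $s_l$ and level below $l$, so its cost is at most $2s_l$. Thus $S(i)\le3s_l\le g(i)$.

Lemma 3 with $v=2s_1$ shows that the mask survives $N/(40\Lambda^3)$ layers. ∎
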